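# Exact limits on constraining and measuring cross-sectional dependence in large approximate factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained principal components method of Ouysse [2017] bounds $M$, the average absolute row sum of the error cross-covariances, and calibrates the bound from residuals. This paper determines how far the bound can be enforced and how precisely $M$ can be measured. The panel is Gaussian and independent over time, with a fixed number of factors, error variances at most one, bounded error eigenvalues, and $N/\log N\ll T\ll N^2/\log N$. If $M$ is bounded and the variances stay away from zero, no fit of fixed rank asymptotically lowers the residual value of $M$ by a fixed proportion below that of principal components. Without these two further restrictions, the minimax absolute error for estimating $M$ is asymptotic to $\beta N/\sqrt{2T\log N}$, where $\beta=0.2801\ldots$ is Bernstein's constant. This follows from general bounds for averages of uniformly continuous functions of the rescaled covariances. The method also gives the exact minimax constant for the $\ell_1$ norm of unbounded normal means, for which Cai and Low [2011] obtained the rate.

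## 1 Introduction

Approximate factor models allow the errors of different series to be correlated, within limits. Chamberlain and Rothschild [1983] bound the eigenvalues of the error covariance matrix $\Omega=(\tau_{ij})$. Bai and Ng [2002] bound the quantity
$$M(\Omega)=\frac1N\sum_{i\ne j}|\tau_{ij}|.$$
Ouysse [2017] turns the second condition into a constraint on least squares. The theory of the resulting constrained principal components (Cn-PC) estimator takes the signs of the $\tau_{ij}$ as known. In practice the signs are estimated, and the bound is set to a fraction of $M_0$, the value of $M$ computed from principal components (PC) residuals.

This article asks how far that procedure can be improved in a Gaussian panel that is independent over time. There are two questions. Can any choice of factors and loadings push the residual dependence below $M_0$? And can any statistic measure $M(\Omega)$ better than $M_0$ does?

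Under the assumptions of Section 2, both have exact asymptotic answers. When $M(\Omega)$ is bounded and the variances stay away from zero, the answer to the first is no. If $N=O(T)$, even $o(N)$ additional factors do not help. The answer to the second is yes. The worst-case error of $M_0$ can be divided by about $4.03\sqrt{\log N}$, and by no more.

The work is related to a literature on nonsmooth functionals. Lepski et al. [1999] estimate such functionals through smooth approximations and obtain lower bounds by duality. Polyanskiy and Wu [2019] develop that duality in general. Kania et al. [2025] find testing rates for the $\ell_1$ norm of normal means, up to logarithms. For covariance matrices, Fan et al. [2015] obtain minimax rates for quadratic and row-sum functionals. They assume sparsity, as Bai and Liao [2016] do in factor models. We assume none.

The closest study is Cai and Low [2011], who estimate $n^{-1}\sum|\theta_i|$ from $n$ independent $N(\theta_i,1)$ observations. They find the exact risk when the means are bounded, and Bernstein's constant appears there. For unbounded means they prove the lower bound $4\beta^2/(9e^2\log n)$ on the asymptotic squared error, and their estimator attains the rate but not the constant. We show that the exact risk is $\beta^2/\log n$. The factor model adds further difficulties: the sample covariances are dependent, their variances are unknown, the errors are unobserved, and $N$ may exceed $T$. We know of no earlier exact constant for either problem.

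Two constructions overcome these difficulties. The upper bound uses a statistic that is harmonic in each series, so that its mean does not involve the unknown variances. The lower bound generates each error series by a random regression on the preceding ones, which allows a comparison with independent observations at no cost in the constant.

Section 2 sets out the model. Section 3 studies the Cn-PC constraint. Section 4 introduces the estimator and Section 5 gives the matching lower bound. Section 6 concludes, and the appendices contain the proofs.

### Notation

$\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, and $\|f\|_\infty$ is the supremum over the real line. The imaginary unit is $\mathrm i$. The Hellinger distance is given by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and it dominates total variation. Positive constants $C,c$ may change from line to line but do not depend on $N,T,\Lambda,\Omega$. Order symbols are uniform in $(\Lambda,\Omega)$.

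## 2 Preliminaries

The observations are
$$\underline X_t=\Lambda F_t+\underline e_t,\qquad t=1,\dots,T,$$
or $\mathbf X=\mathbf F\Lambda'+\mathbf e$ in $T\times N$ form.

**Assumption A1 (Factors and loadings).** *The number of factors $r\ge1$ is fixed and known. The $F_t$ are independent $N(0,I_r)$ vectors. The matrix $\Lambda$ is unrestricted.*

**Assumption A2 (Error term).** *The $\underline e_t$ are independent $N(0,\Omega)$ vectors, independent of the factors, with $\max_i\tau_{ii}\le1$ and $\|\Omega\|\le\kappa$ for a fixed $\kappa\ge1$.*

**Assumption A3 (Panel dimensions).** *Let $\omega=\sqrt{2T\log N}$. As $N\to\infty$, $\sqrt N/\omega\to0$ and $\omega/N\to0$.*

Assumption A3 covers every path on which $N/T$ has a finite positive limit. Suprema of risks are taken over all $(\Lambda,\Omega)$ allowed by A1 and A2.

For a uniformly continuous $f:\mathbb R\to\mathbb R$, define
$$\Theta_f(\Omega)=\frac1{N(N-1)}\sum_{i\ne j}f(\omega\tau_{ij}).$$
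For $f(x)=|x|$ we have $M=(N-1)\Theta_f/\omega$. Uniform continuity gives, for each $\eta>0$, a constant $C_\eta$ with
$$|f(x)-f(y)|\le\eta+C_\eta|x-y|.\tag{2.1}$$
By Cauchy–Schwarz, any two $N\times N$ matrices satisfy
$$|M(A)-M(B)|\le\|A-B\|_F,\qquad|\Theta_f(A)-\Theta_f(B)|\le\eta+\frac{2C_\eta\omega}N\|A-B\|_F,\tag{2.2}$$
and the diagonal of $A-B$ may be omitted.

Let $\mathcal E_s$ be the entire functions of exponential type at most $s$ that are real and of polynomial growth on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, these are the real tempered distributions whose Fourier transforms are supported in $[-s,s]$. Put
$$\mathcal D_s(f)=\inf_{g\in\mathcal E_s}\|f-g\|_\infty .$$
This is finite by (2.1), as convolution with a band-limited Schwartz kernel shows.

For $0<q\le1$ let $\beta_q=\mathcal D_1(|x|^q)$. Rescaling gives $\mathcal D_s(|x|^q)=s^{-q}\beta_q$. Bernstein proved that $\beta_q$ is the limit of $d^q$ times the error of best approximation of $|x|^q$ on $[-1,1]$ by polynomials of degree $d$; see Lubinsky [2007]. In particular, $\beta=\beta_1=0.280169\ldots$ (Varga and Carpenter [1985]).

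## 3 The Cn-PC Constraint

Let $\hat\Omega$ be the sample covariance matrix of the residuals from $r$ principal components, so that $M_0=M(\hat\Omega)$. The least residual dependence attainable with $k$ factors is
$$M_k^*=\inf_{\operatorname{rank}L\le k}M\big((\mathbf X-L)'(\mathbf X-L)/T\big).$$
The infimum places no requirement on the quality of the fit. Define the noise level
$$\nu=\sqrt{\frac2{\pi T}}\;\frac1N\sum_{i\ne j}\sqrt{\tau_{ii}\tau_{jj}}.$$

**Theorem 1.** *Under Assumptions A1–A3, let $r\le k\le N$ and $k\log(3N/k)=o(\min\{N,T\})$. Then*
$$\nu-o_p(N/\sqrt T)\le M_k^*\le M_0\le\nu+M(\Omega)+o_p(N/\sqrt T).$$
*If the $\tau_{ii}$ are bounded away from zero and $M(\Omega)=O(1)$, then $M_k^*/M_0\to1$ in probability.*

See Appendix B.1.

Under the conditions of the last statement, for any fixed $m<1$, the set of fits with residual dependence at most $mM_0$ is empty with probability tending to one. Freezing the signs at preliminary values gives a weaker constraint, which may be feasible. Its solutions still obey Theorem 1, so they do not shrink the sum of absolute covariances by any fixed proportion.

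When $N=O(T)$, the condition on $k$ is simply $k=o(N)$, and it cannot be relaxed. With $\lceil\eta N\rceil$ extra factors one can set that many residual series to zero. The best choice of series multiplies $M_0$ by at most $(1-\eta)^2$.

Theorem 1 is a rigidity statement in the spirit of Valiant [1977]. Its proof counts sign patterns of low-rank matrices, a device used by Srebro et al. [2005].

### 3.1 Calibrating M from residuals

Let $\mathcal S$ be the matrix with zero diagonal and off-diagonal entries $\operatorname{sign}(\tau_{ij})$, so that $M(\Omega)=N^{-1}\operatorname{tr}(\mathcal S\Omega)$.

**Proposition 1.** *Under Assumptions A1–A3,*

*(i) $\sup E|M_0-M(\Omega)|=(\sqrt{2/\pi}+o(1))\,N/\sqrt T$;*

*(ii) $\sup E|N^{-1}\operatorname{tr}(\mathcal S\hat\Omega)-M(\Omega)|=O(1+N/T)$.*

See Appendix B.1.

When $N$ and $T$ are comparable, the error is bounded with the true signs and of order $\sqrt N$ with the residual signs. The next two sections determine how much of this gap can be closed.

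## 4 The Harmonic Estimator

Fix $0<s<1$ and $g\in\mathcal E_s$ with $\|f-g\|_\infty<\infty$. Set $\epsilon=(1-s)/4$. Split the sample into three blocks of lengths $T_1$, $T_1$ and $n=T-2T_1$, where $T_1=\lfloor T/\log N\rfloor$.

Let $U$ be one coordinate of a uniform random unit vector in $\mathbb R^{n-1}$, and define
$$\psi(x,\Delta)=E\,g\big(\omega(x+\mathrm iU\sqrt\Delta)\big).\tag{4.1}$$
Since $U$ is symmetric, $\psi$ is entire in $(x,\Delta)$ and is real for real $x$ and $\Delta\ge0$. The estimator is computed as follows.

(i) From the first block, compute the projector $\hat P$ onto the orthogonal complement of the $r$ leading right singular vectors of the data.

(ii) From the second block, compute the mean square of each coordinate of $\hat P\underline X_t$. Let $D$ be diagonal, with entry one where this mean square is at most $1+2\epsilon$ and zero elsewhere.

(iii) From the third block, form the $n\times N$ matrix $Y$ with rows $(D\hat P\underline X_t)'$, and let $\hat C=(c_{ij})=Y'Y/n$. Put
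$$G=\sum_{i\ne j}\psi\big(c_{ij},\,c_{ii}c_{jj}-c_{ij}^2\big).$$
The estimator $\hat\Theta$ is $G/\{N(N-1)\}$, truncated to $[-N,N]$.

Adding imaginary noise to cancel Gaussian noise is an idea of Stefanski [1989]. For monomials, (4.1) is Laplace's integral for the Gegenbauer polynomials, and for $g(x)=x^2$ it gives the bias correction of Bai and Saranadasa [1996] up to a scalar. The property we need is the following identity.

**Proposition 2.** *Let $(c_{ij})$ be the $2\times2$ sample second-moment matrix of $n\geq3$ independent copies of a centered Gaussian pair with covariance $\tau$ and variances at most $2$. If $\omega\le n/10$, then*
$$E\,\psi(c_{12},c_{11}c_{22}-c_{12}^2)=E\,g(\omega\tau V),\qquad V\sim\chi^2_n/n.$$

The variances do not appear on the right, and the additive sampling noise has disappeared. Only the multiplier $V$, which is close to one, remains.

**Theorem 2.** *Under Assumptions A1–A3, for uniformly continuous $f$ and $g$ as above,*
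$$\limsup_{N\to\infty}\ \sup E|\hat\Theta-\Theta_f(\Omega)|\le\|f-g\|_\infty .$$

Both results are proved in Appendix B.2.

## 5 Limiting minimax risk

**Theorem 3.** *Under Assumptions A1–A3, for every uniformly continuous $f$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\Theta}\ \sup E|\tilde\Theta-\Theta_f(\Omega)|\ge\mathcal D_1(f),$$
*where the infimum is over all estimators. The bound remains valid if $\Lambda$ and $\mathbf F$ are known and the eigenvalues of $\Omega$ are restricted to $[1-\eta,1]$, for any fixed $\eta\in(0,1)$.*

See Appendix B.3.

Theorems 2 and 3 show that the minimax risk converges to $\mathcal D_1(f)$ whenever $s\mapsto\mathcal D_s(f)$ is left-continuous at one. They also identify $\sqrt{2T\log N}$ as the resolution of the panel. The average of $\cos(u\omega\tau_{ij})$ can be estimated with vanishing worst-case error when $|u|<1$, and cannot when $|u|>1$.

Taking $f(x)=|x|^q$ and letting $s\uparrow1$ gives the main consequence.

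**Corollary 1.** *Under Assumptions A1–A3, fix $0<q\le1$ and let $M_q(\Omega)=N^{-1}\sum_{i\ne j}|\tau_{ij}|^q$. Then*
$$\inf_{\tilde M}\ \sup E|\tilde M-M_q(\Omega)|=(\beta_q+o(1))\frac{N}{(2T\log N)^{q/2}}.$$

The case $q=1$ is the quantity that Cn-PC constrains. The cases $q<1$ are row-averaged versions of the usual sparsity measures for covariance matrices.

For $q=1$, the range in Assumption A3 cannot be widened, except possibly at its endpoints. If $\omega=o(\sqrt N)$, then $M(\Omega)\le\sqrt{\kappa N}=o(N/\omega)$, so the estimator zero beats the formula. If $N=o(\omega)$, the formula tends to zero but the risk does not. Indeed, with $\iota$ the vector of ones, the term $\iota\iota'/(2N)$ in the data covariance $I/2+\iota\iota'/(2N)$ can be assigned either to a factor or to the errors. The two values of $M$ differ by almost $1/2$.

### Efficiency of the residual calibration

By Proposition 1(i) and Corollary 1,
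$$\frac{\sup E|M_0-M(\Omega)|}{\inf_{\tilde M}\sup E|\tilde M-M(\Omega)|}\sim\frac{2\sqrt{\log N}}{\beta\sqrt\pi}\approx4.03\sqrt{\log N}.$$
The error with known signs, $O(1+N/T)$, is of smaller order than the minimax risk. Hence no estimate of $\mathcal S$, combined with any residuals, evaluates the constraint as accurately in the worst case as the true $\mathcal S$ does.

### Unbounded normal means

The same tools settle the constant left undetermined by Cai and Low [2011].

**Proposition 3.** *Let $y_i\sim N(\theta_i,1)$, $i=1,\dots,n$, be independent. As $n\to\infty$,*
$$\inf_{\tilde\theta}\ \sup_{\theta\in\mathbb R^n}E\Big(\tilde\theta-\frac1n\sum_{i=1}^n|\theta_i|\Big)^2=\frac{\beta^2+o(1)}{\log n}.$$

See Appendix B.4.

## 6 Conclusion

Under Assumptions A1–A3, with bounded dependence and nondegenerate variances, the residual dependence that Cn-PC seeks to shrink is sampling noise to first order. A fit of fixed rank cannot remove a fixed share of it. The population dependence can be measured more accurately than the residual calibration allows, and the smallest possible worst-case error is asymptotic to $\beta N/\sqrt{2T\log N}$.

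These results concern the constraint and its calibration, and make no claim about the accuracy of the estimated factors. They are asymptotic, and we have not studied small samples. Theorem 3 carries over to any larger model, but the proof of Theorem 2 relies on normality and independence over time.

## Appendix A: Auxiliary results

We use the following published facts.

**(F1)** If $Z$ is an $m\times l$ standard Gaussian matrix, then $P(\|Z\|>\sqrt m+\sqrt l+t)\le e^{-t^2/2}$. For $m\ge l$, its smallest singular value is below $\sqrt m-\sqrt l-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek [2001]).

**(F2)** For a standard Gaussian vector $Z$ and locally Lipschitz $\Phi$, $\operatorname{Var}\Phi(Z)\le E\|\nabla\Phi(Z)\|^2$. If $\Phi$ is $L$-Lipschitz, then $P(|\Phi-E\Phi|>t)\le2e^{-t^2/(2L^2)}$ (Boucheron et al. [2013]).

**(F3)** Let $x_1,\dots,x_T$ be i.i.d. and centered, with variance $v^2>0$. For $1$-Lipschitz $h$ and $Z\sim N(0,1)$, $|Eh(T^{-1/2}\sum x_t)-Eh(vZ)|\le E|x_1|^3/(v^2\sqrt T)$ (Goldstein [2010]).

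**(F4)** A list of $m$ real polynomials of degree at most $d$ in $l\le m$ variables has at most $(22dm/l)^l$ sign patterns in $\{-,0,+\}^m$ (Warren [1968], in the form given by Goldberg and Jerrum [1995]).

**(F5)** If an $N\times N$ matrix has independent centered entries with fourth moments at most $v^4$, its expected operator norm is at most $Cv\sqrt N$ (Latała [2005]).

**(F6)** If $h$ is entire of exponential type at most $s$ and bounded on $\mathbb R$, then $\|h'\|_\infty\le s\|h\|_\infty$ and $|h(z)|\le\|h\|_\infty e^{s|\operatorname{Im}z|}$ (Boas [1954]).

**Lemma 1.** *Let $f$ be uniformly continuous, $s\le1$, $g\in\mathcal E_s$ and $\|f-g\|_\infty<\infty$. There is $L<\infty$ such that $|g'(z)|$ and $|g''(z)|$ are at most $Le^{s|\operatorname{Im}z|}$ for all $z$. In particular, $|g(z)|\le Ce^{2|z|}$.*

*Proof.* Take a Schwartz function $K$ whose Fourier transform equals one near $[-1,1]$. Then $g=g*K$. Since $\int K'=0$,
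$$g'(x)=((g-f)*K')(x)+\int\{f(x-y)-f(x)\}K'(y)\,dy .$$
This is bounded by (2.1). Apply (F6) to $g'$ and $g''$. ∎

The next lemma combines the duality of Lepski et al. [1999] with the high-frequency perturbations of a heavy-tailed density used in deconvolution (Carroll and Hall [1988], Fan [1991]). Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density.

**Lemma 2.** *Let $f$ be uniformly continuous and $0<b<\mathcal D_1(f)$. There are $\gamma>0$ and probability densities $\pi_0,\pi_1$, with mean zero and finite fourth moments, such that $\int f\pi_1-\int f\pi_0>2b$ and*
$$H^2(\pi_0*\varphi_\sigma,\pi_1*\varphi_\sigma)\le C\sigma^{18}e^{-(1+\gamma)^2\sigma^2}\qquad\text{for all }\sigma\ge1.$$

*Proof.* Let $\mathcal N$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\{|u|>1\}$.

Suppose that $|\int f\phi|\le b\int|\phi|$ for all $\phi\in\mathcal N$. By Hahn–Banach there is $h\in L^\infty$, of norm at most $b$, such that $f-h$ annihilates $\mathcal N$. The Fourier transform of $f-h$ is then supported in $[-1,1]$. So $f-h$ agrees almost everywhere with some $g\in\mathcal E_1$, and $\|f-g\|_\infty\le b$ by continuity. This contradicts $b<\mathcal D_1(f)$.

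Hence some $\phi\in\mathcal N$ has $\int|\phi|=2$ and $\int f\phi>2b$. Its transform $\hat\phi$ is supported in $\{|u|\ge1+\gamma\}$ for some $\gamma>0$. In particular $\int\phi=\int x\phi=0$, so the positive and negative parts $\phi_\pm$ are probability densities with a common mean. Set
$$\pi_1=(1-\eta)\phi_++\eta p,\qquad\pi_0=(1-\eta)\phi_-+\eta p,\qquad p(x)\propto(1+|x-x_0|)^{-6}.$$
Choose $\eta>0$ so that $(1-\eta)\int f\phi>2b$. Then choose $x_0$ so that both means vanish. The fourth moments are finite.

Restricting the convolution to shifts of size at most $\sigma$ gives $(\pi_0*\varphi_\sigma)(x)\ge c\sigma^{-6}(1+x^6)^{-1}$. Let $\zeta(u)=\hat\phi(u)e^{-\sigma^2u^2/2}$. Bounding $H^2$ by the chi-square divergence and using Plancherel's identity,
$$H^2\le C\sigma^6\int(1+x^6)(\phi*\varphi_\sigma)^2\,dx\le C\sigma^6\int\big(|\zeta|^2+|\zeta'''|^2\big)\,du .$$
On the compact support of $\hat\phi$, both $|\zeta|$ and $|\zeta'''|$ are at most $C\sigma^6e^{-(1+\gamma)^2\sigma^2/2}$. ∎

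## Appendix B: Proofs of main results

Assumption A3 implies that $N/\log N\le T\le N^2$ for large $N$, that $\omega=o(T_1)$, and that $1+N/T=o(N/\sqrt T)$.

### B.1. Proofs of Proposition 1 and Theorem 1

Let $W=\sqrt T(\mathbf e'\mathbf e/T-\Omega)$. The entry $W_{ij}$ is a normalized sum of i.i.d. terms with variance $v_{ij}^2=\tau_{ii}\tau_{jj}+\tau_{ij}^2\le2$ and third absolute moment at most $Cv_{ij}^3$. The mean of $|v_{ij}Z+x|$ is smallest at $x=0$. So (F3) gives
$$E|W_{ij}|=\sqrt{2/\pi}\,v_{ij}+O(T^{-1/2}),\qquad\inf_xE|W_{ij}+x|\ge\sqrt{2\tau_{ii}\tau_{jj}/\pi}-CT^{-1/2}.\tag{B.1}$$
Since $\sum_{i,j}|\tau_{ij}|\le\kappa N^{3/2}$, it follows that
$$E\,M(W)/\sqrt T=\nu+o(N/\sqrt T).\tag{B.2}$$

The norm of the PC residual matrix $\hat{\mathbf e}$ is the $(r+1)$th singular value of $\mathbf X$, so $\|\hat{\mathbf e}\|\le\|\mathbf e\|$. Also $\hat{\mathbf e}-\mathbf e$ has rank at most $2r$. Thus $\hat\Omega-\mathbf e'\mathbf e/T$ has rank at most $4r$ and norm at most $2\|\mathbf e\|^2/T$. By (F1),
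$$E\|\hat\Omega-\mathbf e'\mathbf e/T\|_F\le C(1+N/T).\tag{B.3}$$

**Proof of Proposition 1.** We have $|M(\mathbf e'\mathbf e/T)-M(\Omega)|\le M(W)/\sqrt T$, with equality at $\Omega=I$, where $\nu$ is largest. Part (i) follows from (2.2), (B.2) and (B.3).

For (ii), $\operatorname{tr}(\mathcal S\mathbf e'\mathbf e)/(NT)$ has mean $M(\Omega)$ and variance $2\operatorname{tr}(\mathcal S\Omega\mathcal S\Omega)/(N^2T)\le2\kappa^2/T$. Now use (B.3) and $\|\mathcal S\|_F\le N$. ∎

**Proof of Theorem 1.** The inequality $M_k^*\le M_0$ holds because $k\ge r$.

*Upper bound.* The gradient of $M(W)$ with respect to $\mathbf e$ has Frobenius norm at most $2\|\mathbf e\|/\sqrt T$. So $\operatorname{Var}M(W)\le C(1+N/T)=o(N^2)$ by (F2). Together with (B.2) and (B.3), this gives the bound on $M_0$.

*Discretization.* If $L$ has rank at most $k$, then $\mathbf X-L-\mathbf e$ has rank at most $2k$. Hence
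$$(\mathbf X-L)'(\mathbf X-L)/\sqrt T=W+R,\qquad R_{ij}=\sqrt T\tau_{ij}+u_i'w_j,$$
for some $u_i,w_j\in\mathbb R^{4k}$.

Fix an integer $a\ge1$ and let $\operatorname{cl}$ denote truncation to $[-a,a]$. Round $\operatorname{cl}(R_{ij})$ down to the grid $a^{-1}\mathbb Z$ and call the result $\rho_{ij}$. Since $\operatorname{cl}$ is odd and $1$-Lipschitz,
$$\sum_{i\ne j}|W_{ij}+R_{ij}|\ge\Phi_\rho(\mathbf e)-\frac{N^2}a,\qquad\Phi_\rho(\mathbf e)=\sum_{i\ne j}|\operatorname{cl}(W_{ij})+\rho_{ij}|.\tag{B.4}$$
The array $\rho$ is determined by the signs of $(2a^2+1)N(N-1)$ nonrandom quadratic polynomials in the $8kN$ coordinates of the $u_i$ and $w_j$. By (F4), it ranges over a nonrandom set whose cardinality has logarithm at most
$$8kN\log(17a^2N/k)=o(N\min\{N,T\}).$$

*Concentration.* Let $K=2\sqrt\kappa(\sqrt N+\sqrt T)$, and let $\Pi$ be the Euclidean projection onto the convex set $\{\|\mathbf e\|\le K\}$. By (F1), $\Pi\mathbf e=\mathbf e$ with probability tending to one.

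For each fixed $\rho$, the function $\Phi_\rho\circ\Pi$ is $2NK/\sqrt T$-Lipschitz. By (F2), it deviates from its mean by more than $N^2/a$ with probability at most $2\exp(-cN\min\{N,T\}/a^2)$. A union bound shows that, with probability tending to one, no such deviation occurs for any $\rho$.

Since $0\le\Phi_\rho\le2aN^2$, the means of $\Phi_\rho\circ\Pi$ and $\Phi_\rho$ differ by $o(N^2)$, uniformly in $\rho$. Finally, $E|W_{ij}-\operatorname{cl}(W_{ij})|\le EW_{ij}^2/a\le2/a$, so (B.1) gives
$$E\Phi_\rho\ge N\sqrt T\,\nu-2N^2/a-o(N^2).$$
By (B.4), $M_k^*\ge\nu-5N/(a\sqrt T)$ with probability tending to one. As $a$ is arbitrary, the lower bound follows.

Under the additional conditions, $\nu$ is of exact order $N/\sqrt T$, which diverges. This proves the last statement. ∎

### B.2. Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Let $x,y\in\mathbb R^n$ be the two series. If the first has variance $\tau_{11}=0$, both sides equal $g(0)$. Otherwise write $y=(\tau/\tau_{11})x+\varepsilon$, where $\varepsilon$ is a spherical Gaussian vector independent of $x$.

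Given $x$, draw a uniform unit vector $w$ orthogonal to $x$, independently of $\varepsilon$. Put
$$z=\frac\omega n\big(x'y+\mathrm i\|x\|\,w'y\big).$$
Then $|z|\le\omega\max\{c_{11},c_{22}\}$. So $g(z)$ is integrable by Lemma 1 and $\omega\le n/10$.

Given $(x,y)$, the variable $\|x\|w'y/n$ has the law of $U\sqrt{c_{11}c_{22}-c_{12}^2}$. Thus $Eg(z)$ is the left side of the identity.

On the other hand,
$$z=\omega\tau\frac{\|x\|^2}{n\tau_{11}}+\frac{\omega\|x\|}n\Big(\frac{x'\varepsilon}{\|x\|}+\mathrm i\,w'\varepsilon\Big).$$
Given $(x,w)$, the last term is a rotation-invariant complex Gaussian variable. By the mean value property of $g$, it can be dropped inside the expectation. Since $\|x\|^2/\tau_{11}\sim\chi_n^2$, this gives the right side. ∎

**Proof of Theorem 2.** Put $a_N=1+N/T_1$. Then $a_N=N^{o(1)}$ and $\omega a_N/N\to0$.

*Step 1: removing the factors.* Use the subscript 1 for the first block. As above, $\|\mathbf X_1\hat P\|\le\|\mathbf e_1\|$, so $\|\mathbf F_1\Lambda'\hat P\|\le2\|\mathbf e_1\|$. Apply (F1) to $\mathbf e_1$ and to the smallest singular value of $\mathbf F_1$. This gives $\|\hat P\Lambda\|^2\le Ca_N$, except with probability $Ce^{-cT_1}$.

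In the later blocks, the conditional covariance of $\hat P\underline X_t$ is then
$$\hat P(\Lambda\Lambda'+\Omega)\hat P=\Omega+R,\qquad\operatorname{rank}R\le3r,\quad\|R\|\le Ca_N.$$
Since $\sum_i|R_{ii}|\le3r\|R\|$, at most $Ca_N$ of its diagonal entries exceed $1+\epsilon$.

By chi-square tail bounds, except with probability $CNe^{-cT_1}$, step (ii) keeps every coordinate with variance at most $1+\epsilon$ and drops every coordinate with variance above $1+3\epsilon$. Each row of $\Omega$ has norm at most $\kappa$, so $\|D\Omega D-\Omega\|_F^2\le Ca_N$. Therefore $\tilde\Omega=D(\Omega+R)D$ satisfies
$$\max_i\tilde\tau_{ii}\le1+3\epsilon<2,\qquad\|\tilde\Omega\|\le Ca_N,\qquad\|\tilde\Omega-\Omega\|_F\le Ca_N.\tag{B.5}$$

For large $N$, (2.1) gives $|\Theta_f(\Omega)|\le C\omega\le N$. So truncation cannot increase the error, and the exceptional events contribute $o(1)$ to the risk. From now on we condition on the first two blocks and assume (B.5). The rows of $Y$ are then independent $N(0,\tilde\Omega)$ vectors.

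*Step 2: bias.* By Proposition 2 and (2.1),
$$\Big|\frac{EG}{N(N-1)}-\Theta_f(\tilde\Omega)\Big|\le\|f-g\|_\infty+\eta+2C_\eta\,\omega\,E|V-1|\,\frac{\|\tilde\Omega\|_F}N .$$
The last term tends to zero, because $\omega E|V-1|=O(\sqrt{\log N})$ and $\|\tilde\Omega\|_F\le Ca_N\sqrt N$. By (2.2) and (B.5), $|\Theta_f(\tilde\Omega)-\Theta_f(\Omega)|\le\eta+o(1)$. As $\eta$ is arbitrary, the absolute bias is at most $\|f-g\|_\infty+o(1)$.

*Step 3: variance.* Let $v=\max_ic_{ii}$. Since $EU=0$, for $\Delta>0$,
$$\partial_\Delta\psi=\frac{\omega}{2\sqrt\Delta}E\Big[\mathrm iU\big\{g'(\omega x+\mathrm i\omega U\sqrt\Delta)-g'(\omega x)\big\}\Big].$$
Lemma 1 and continuity therefore give, for real $x$ and $0\le\Delta\le v^2$,
$$|\partial_x\psi|\le L\omega\,E_Ue^{s\omega v|U|},\qquad|\partial_\Delta\psi|\le L\omega^2\,E_U\big[U^2e^{s\omega v|U|}\big].\tag{B.6}$$
The even moments of $U$ are at most those of $N(0,1/(n-1))$. Using $e^{|x|}\le2\cosh x$,
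$$Ee^{t|U|}\le2e^{t^2/(2n-2)},\qquad E\big[U^2e^{t|U|}\big]\le\frac2{n-1}\Big(1+\frac{t^2}{n-1}\Big)e^{t^2/(2n-2)}.$$
Let $\alpha=s^2(1+4\epsilon)^2=s^2(2-s)^2<1$. Since $n/T\to1$, on the event $v\le1+4\epsilon$ we obtain
$$|\partial_x\psi|\le\sqrt T\,N^{\alpha+o(1)},\qquad|\partial_\Delta\psi|\le N^{\alpha+o(1)}.$$

The differential of $G$ is $\operatorname{tr}(A\,d\hat C)$, where $A$ is symmetric with entries
$$A_{ij}=\partial_x\psi_{ij}-2c_{ij}\,\partial_\Delta\psi_{ij}\quad(i\ne j),\qquad A_{ii}=2\sum_{j\ne i}c_{jj}\,\partial_\Delta\psi_{ij}.$$
Here the subscript $ij$ denotes evaluation at $(c_{ij},c_{ii}c_{jj}-c_{ij}^2)$. Thus $\nabla_YG=2YA/n$ and
$$\|\nabla_YG\|_F^2\le4\|\hat C\|\,\|A\|_F^2/n.$$
On the event $v\le1+4\epsilon$ we have $\|A\|_F^2\le(N^2T+N^3)N^{2\alpha+o(1)}\le TN^{2+2\alpha+o(1)}$. Also $E\|\hat C\|\le N^{o(1)}$ by (F1) and (B.5). So this event contributes at most $N^{2+2\alpha+o(1)}$ to $E\|\nabla_YG\|_F^2$.

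The complementary event has probability at most $Ne^{-cn}$. From (B.6), $|U|\le1$ and $\|\hat C\|\le Nv$, we always have $\|\nabla_YG\|_F^2\le N^Ce^{3\omega v}$. Moreover
$$Ee^{6\omega v}\le N(1-24\omega/n)^{-n/2}\le Ne^{C\omega}.$$
Since $\omega=o(n)$, Cauchy–Schwarz shows that the complementary event contributes $o(1)$.

By (F2), $\operatorname{Var}G\le\|\tilde\Omega\|\,E\|\nabla_YG\|_F^2\le N^{2+2\alpha+o(1)}$. The variance of $G/\{N(N-1)\}$ is therefore at most $N^{2\alpha-2+o(1)}$, which tends to zero. ∎

### B.3. Proof of Theorem 3

We may assume $\mathcal D_1(f)>0$. Fix $0<b<\mathcal D_1(f)$, take $\pi_0,\pi_1,\gamma$ from Lemma 2, and put $\vartheta_k=\int f\pi_k$ for $k=0,1$. Fix any $\Lambda$ and reveal $\mathbf F$. Since the law of $\mathbf F$ does not involve $\Omega$, it suffices to treat $\mathbf e$ as the observation.

*Step 1: the priors.* Under prior $k$, let $B$ be strictly lower triangular with $B_{ij}=\xi_{ij}/\omega$, where the $\xi_{ij}$ are i.i.d. with density $\pi_k$. Use the regression form of the Cholesky decomposition (Pourahmadi [1999]):
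$$\Omega_B=(I-B)^{-1}(I-B')^{-1},\qquad\Omega^*=(1-\delta)^2\Omega_B,\qquad\delta=(\sqrt N/\omega)^{1/2}\to0.$$
By (F5), $E\|B\|\le C\delta^2$, so $\|B\|\le\delta$ with probability tending to one. On that event the eigenvalues of $\Omega^*$ lie in $[(1-\delta)^2/(1+\delta)^2,\,1]$. Thus $\Omega^*$ satisfies A2 and, for large $N$, the restriction in the theorem.

On the same event, the Neumann series gives $\|\Omega_B-I-B-B'\|_F\le C\delta\|B\|_F$. Since $\|B\|_F=O_p(N/\omega)$, the off-diagonal part of $\Omega^*-B-B'$ has Frobenius norm $o_p(N/\omega)$. By (2.2) and the law of large numbers,
$$\Theta_f(\Omega^*)\to\vartheta_k\quad\text{in probability under prior }k.\tag{B.7}$$

*Step 2: one series at a time.* The common scale $1-\delta$ does not affect distances between laws. So let $Q_k$ be the marginal law of $\mathbf e$ when its rows have covariance $\Omega_B$ and $B$ follows prior $k$. The columns satisfy
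$$e_i=\omega^{-1}\sum_{j<i}\xi_{ij}e_j+u_i,$$
with independent $u_i\sim N(0,I_T)$. Row $i$ of $B$ is independent of the history $(e_1,\dots,e_{i-1})$. Hence the conditional law $K_{k,i}$ of $e_i$ given the history is obtained by drawing fresh i.i.d. coefficients from $\pi_k$ in this equation.

Partition $\{1,\dots,N\}$ into $J=\lceil N/T_1\rceil=N^{o(1)}$ groups of size at most $T_1$. Call a history *good* if, for each group, the matrix $Z$ of its columns in that group satisfies $\|Z\|^2\le(1+\gamma)T$. Put
$$\sigma^2=\frac{\omega^2}{(1+\gamma)T}=\frac{2\log N}{1+\gamma},\qquad h=H(\pi_0*\varphi_\sigma,\pi_1*\varphi_\sigma).$$
Lemma 2 gives $h^2\le N^{-2-2\gamma+o(1)}$.

For a group in a good history, $I-\sigma^2ZZ'/\omega^2$ is positive semidefinite. Let $\xi$ be the coefficient vector of the group, and let $z,u$ be independent standard Gaussian vectors. Then
$$\frac{Z\xi}\omega+u_i\ \overset d=\ \frac{Z(\xi+\sigma z)}\omega+\Big(I-\frac{\sigma^2ZZ'}{\omega^2}\Big)^{1/2}u .$$
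The right side depends on $\xi$ only through $\xi+\sigma z$, which has at most $N$ independent coordinates with density $\pi_k*\varphi_\sigma$.

The quantity $H^2$ is subadditive over products and does not increase under a common randomized map. Adding the independent contribution of the other groups is such a map. So switching one group from $\pi_0$ to $\pi_1$ moves the law of $e_i$ by at most $\sqrt Nh$ in Hellinger distance. Switching the groups in turn gives, for every good history,
$$H^2(K_{0,i},K_{1,i})\le J^2Nh^2.\tag{B.8}$$

*Step 3: the whole panel.* Let $\tilde Q$ be the law that uses $K_{1,i}$ after good histories and $K_{0,i}$ after the others. Integrate the square root of the product of the densities of $Q_0$ and $\tilde Q$, starting from the last column. By (B.8), the result is at least $(1-J^2Nh^2/2)^N$. Hence
$$H^2(Q_0,\tilde Q)\le J^2N^2h^2\le N^{-2\gamma+o(1)}\to0.$$

If the full matrix is good, then so is each of its histories, and the densities of $\tilde Q$ and $Q_1$ agree there. Their total variation distance is therefore at most the $Q_1$-probability that the full matrix is not good.

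Given $\|B\|\le\delta$, (F1) shows that every group satisfies
$$\|Z\|\le(1-\delta)^{-1}(\sqrt T+2\sqrt{T_1})=(1+o(1))\sqrt T,$$
except with probability $Je^{-T_1/2}\to0$. It follows that the total variation distance between $Q_0$ and $Q_1$ tends to zero.

*Step 4: the risk.* Fix $\eta'>0$ and condition prior $k$ on the event that $\|B\|\le\delta$ and $|\Theta_f(\Omega^*)-\vartheta_k|\le\eta'$. By Step 1, this changes each marginal law by $o(1)$ in total variation. Let $p_0,p_1$ be the resulting densities of the data. For any estimator,
$$2\sup E|\tilde\Theta-\Theta_f|\ge\int\big(|\tilde\Theta-\vartheta_0|+|\tilde\Theta-\vartheta_1|\big)\min\{p_0,p_1\}-2\eta'\ge2b(1-o(1))-2\eta'.$$
Let $\eta'\downarrow0$ and $b\uparrow\mathcal D_1(f)$. ∎

### B.4. Proof of Proposition 3

In this proof, $\omega=\sqrt{\log n}$ and $f(x)=|x|$.

For the upper bound, take $s<1$ and $g\in\mathcal E_s$ with $\|f-g\|_\infty<\infty$. Define $\psi(y)=Eg(\omega(y+\mathrm iZ))$ with $Z\sim N(0,1)$. The mean value property gives $E\psi(y_i)=g(\omega\theta_i)$, and Lemma 1 gives $|\psi'|\le2L\omega n^{s^2/2}$. By (F2), the estimator $(n\omega)^{-1}\sum_i\psi(y_i)$ has mean squared error at most
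$$\frac{\|f-g\|_\infty^2}{\log n}+4L^2n^{s^2-1}.$$
The second term is $o(1/\log n)$. By choosing $s$ and $g$, the norm $\|f-g\|_\infty$ can be made arbitrarily close to $\beta$.

For the lower bound, take $0<b<\beta$ and the densities of Lemma 2. Let $\theta_i=\xi_i/\omega$, with $\xi_i$ i.i.d. from $\pi_k$. The variables $\omega y_i$ are then i.i.d. with density $\pi_k*\varphi_\omega$. The two joint laws have squared Hellinger distance at most $C\omega^{18}n^{1-(1+\gamma)^2}\to0$, while $\omega n^{-1}\sum|\theta_i|\to\int f\pi_k$ in probability. Step 4 of B.3 bounds the minimax absolute error below by $(b-o(1))/\omega$. Apply Jensen's inequality and let $b\uparrow\beta$. ∎
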